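\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\textsc{Proof}.\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Exact Size Thresholds for Markov Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Markov subsampling inspects the rows of a large data set one at a time and uses the current subsample to decide which rows to keep. We determine, over all such rules, how large the subsample must be for one pass through $n$ rows to be as accurate as the full data. For linear regression in fixed dimension $d$ with noise variance at most $\sigma^2$, the threshold is $\log\log n/\log(1+2/d)$, including the leading constant. Below it the minimax risk is a staircase. With $\alpha\log\log n$ rows, and $\alpha$ away from the steps, the risk is asymptotic to $\sigma^2d^2/(kn)$, where $k\le d$ is the largest positive integer with $\alpha\log(1+2/k)>1$. With a constant number $m$ of rows, the risk is $n^{-1+3^{-m(1+o(1))}}$ for large $m$. If the noise has only a $(1+\delta)$-th moment with $\delta<1$, a constant number of rows attains the full-data rate, and this number is asymptotic to $\log_3\frac1{1-\delta}$ as $\delta\uparrow1$. The upper bounds come from a time-homogeneous chain driven by Huber scores. The lower bounds follow from a Fisher information inequality that holds for every Markov subsampler.
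\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ubsampling} replaces a large data set by a few of its rows. The usual methods draw rows independently, with probabilities given by leverage scores \cite{ma}, gradients \cite{zhu} or influence functions \cite{ting}. Markov subsampling lets the fate of each candidate depend on the rows already held. Gong, Dong, Chen, Dong and Li \cite{gong} proposed such a rule, HMS, which accepts a candidate according to a ratio of Huber losses. For noise with a $(1+\delta)$-th moment, $0<\delta\le1$, they state a squared error of order $m^{-2\delta/(1+\delta)}$ for a subsample of size $m$, and they ask for lower bounds.

This is the rate of Huber regression on $m$ independent rows \cite{sun}, so it leaves open what Markov dependence can gain. How accurate is the best Markov subsampler of a given size, and at what size does it match the full data?

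The closest work is by Immorlica, Lucier, Mobius and Siderius \cite{imm}. They study online algorithms whose only state is a subsample, a restriction also found in Floyd's space-bounded learning \cite{floyd}. They show that the choice of rows can encode an estimate. In fixed dimension they attain the full-data rate for regression with Gaussian noise using $O(\log n)$ rows, and they prove a nearly matching lower bound for mean estimation. Their model also requires every row to be deleted within $m$ steps. The lower bound depends on that requirement, which Markov subsampling does not impose.

Much more is known when memory is counted in bits \cite{berg}. Braverman, Garg and Woodruff \cite{bgw} proved a logarithmic lower bound for the coin problem by adding up information over time scales, and Braverman, Garg and Zamir \cite{bgz} located the threshold bias for that problem. Wu, Wang and Deng \cite{wu} recently found the minimax rate of Gaussian mean estimation with finitely many states. These bounds do not apply to a subsample, whose rows are real vectors. Moreover, the number of bits that a row can usefully carry depends on how long the sampler can wait for it.

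In this paper we answer both questions for a single pass in fixed dimension. Put
\begin{equation}\label{eq:alpha}
\alpha_k=\frac1{\log(1+2/k)},\qquad k=1,\dots,d.
\end{equation}
The contributions are the following.
\begin{itemize}
\item We prove that a Markov subsample of size $\alpha\log\log n$, $\alpha<\alpha_{k+1}$, keeps at most $k+o(1)$ of the $d$ units of Fisher information in an average row (Theorem~\ref{th:info}). This holds in any parametric model whose score has a fourth moment.
\item We construct a cascaded Huber Markov subsampler (CHMS) that meets this bound. This gives the exact asymptotic minimax risk, and shows that full-data efficiency begins at size $\alpha_d\log\log n$ (Theorem~\ref{th:stair}). That size is exponentially smaller than the one in \cite{imm}.
\item We find the rate for subsamples of constant size (Theorem~\ref{th:fixed}). A constant size attains the full-data rate if and only if $\delta<1$.
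\end{itemize}

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:alg} describes CHMS. Section~\ref{sec:theory} contains the theorems and their proofs, and Section~\ref{sec:con} discusses their limits.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Notations}
Logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the Euclidean or spectral norm, $x^{(i)}$ for a coordinate of $x$, and $x_H$ for the coordinates in a set $H$. The constants $c,C>0$ may depend on $d$ and other fixed parameters, but not on $n$ or $m$. All $o(\cdot)$ terms are uniform over the model class.

For $q>0$, let $[v]_q$ be the unbiased random rounding of $v$: each coordinate moves independently to one of the two adjacent multiples of $q$. For scalar $v$,
\begin{equation}\label{eq:round}
\E[v]_q=v,\qquad \E([v]_q-v)^2\le\min\{q^2,q|v|\},\qquad \PP([v]_q\ne0)\le|v|/q.
\end{equation}
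We use Burkholder's inequality \cite{burk} in the form $\|\sum_iD_i\|_{L^4}^2\le C\sum_i\|D_i\|_{L^4}^2$ for martingale differences $D_i$.

\subsection{Huber Regression}
The rows $z_t=(x_t,y_t)$, $1\le t\le n$, are i.i.d., with
\[
y_t=\langle x_t,\beta^*\rangle+\varepsilon_t,\qquad \beta^*\in\R^d,\qquad \Sigma=\E x_tx_t^\top .
\]
The Huber loss \cite{huber} is $\ell_\tau(v)=\int_0^v\varphi_\tau$, where $\varphi_\tau(v)=\mathrm{sign}(v)\min\{|v|,\tau\}$. The Huber estimator on a subsample minimizes $\sum\ell_\tau(y-\langle x,\beta\rangle)$, the sum running over its rows.

\subsection{Markov Subsamplers}
Candidates are drawn without replacement, so we may take them to be $z_1,z_2,\dots$ in order. Let $U_1,U_2,\dots$ be independent uniform variables, independent of the data, and let $\F_t=\sigma(z_i,U_i:i\le t)$.

\begin{definition}\label{def:ms}
A \emph{Markov subsampler of size $m$} is a process $S_t=(I_t,z_{I_t},\omega_t)$ with deterministic $S_0$ and $I_0=\emptyset$, such that
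\[
S_t=F_t(S_{t-1},z_t,U_t),\qquad I_t\subseteq I_{t-1}\cup\{t\},\qquad |I_t|\le m,\qquad \omega_t\in\{0,1\}^{m^2}.
\]
The maps $F_t$ are measurable and may depend on $n$. An estimator is any measurable function of $S_n$. The subsampler is \emph{plain} if its transitions and its estimator see the state only as an unordered collection of rows, with no access to $t$, $I_t$ or $\omega_t$.
\end{definition}

The label $\omega_t$ has room for an ordering of the rows, for tags and for a burn-in counter. So the definition includes the single-pass version of HMS, with the pilot rows counted in $m$. It also includes reservoir sampling and exchange rules. Our lower bounds hold for all Markov subsamplers, and our upper bounds use plain ones.

\section{Cascaded Markov Subsampling Based on Huber Scores}\label{sec:alg}

We start with the idea. A sampler that can wait $T$ steps for a suitable row can use that row to record one of about $T$ values. A sum of $T'$ centered scores in $\R^k$, recorded to precision $\sqrt T$, takes about $(T'/T)^{k/2}$ values. Hence one row, replaced every $T$ steps, can follow the sum for $T'=T^{1+2/k}$ steps before passing it to a slower row. A cascade of $\alpha_k\log\log n$ rows then spans the whole data set.

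Encoding by the choice of rows comes from \cite{imm}, and hierarchies of buffers go back to \cite{munro}. Reusing memory across groups of coordinates appears in \cite{wu}.

Fix $k\in\{1,\dots,d\}$, $1<\rho<1+2/k$ and $0<\gamma<1/3$. Choose $\epsilon>0$ with
\begin{equation}\label{eq:eps}
k(\rho-1+\epsilon)+4\epsilon\le2 .
\end{equation}
Take $\tau=n^{1/(1+\delta)}$ if $\delta<1$, and $\tau=n$ if $\delta=1$. Here $\delta$, $M$ and $\kappa$ are the constants in Assumptions~\ref{as:x} and~\ref{as:e} below. CHMS has a parameter $u\ge\tau^{1-\delta}$ that tends to infinity with $n$. Put $\eta=u^{-\epsilon}$. A row is a \emph{marker} if $x^{(1)}\in[0,\eta)$, and \emph{ordinary} otherwise. We write $\E'$ for expectation conditional on the row being ordinary. CHMS has four components.

\begin{itemize}
\item \textbf{Accumulation.} A \emph{run} estimates $\E'g(z)$ for a statistic $g$ with at most $k$ coordinates. It consists of $K$ epochs of Algorithm~\ref{alg}, starting from $v_{r+1}=0$, and returns $\sqrt{u/b}\,v_{r+1}/(KT)$. In \emph{batch mode}, $b=u$ and the input $\xi$ is the sum of $g$ over the batch. In \emph{thinned mode}, $g$ is scalar, $b=1$ and $\xi=[g(z)]_u/\sqrt u$.

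\item \textbf{Pilot estimation.} Let $u_0=\max\{u,n^{1/20}\}$. For each of the $d^2+d$ statistics $\varphi_\tau(x^{(i)}x^{(i')})$ and $\varphi_\tau(x^{(i)}y)$, take the median of three thinned runs. These runs keep the same $\eta$, and use $u_0$ in place of $u$, $T=u_0$ and $K=\lfloor\gamma n/(6d^2T)\rfloor$. This gives a matrix and a vector $\hat h$. Let $\hat\Sigma$ be the Frobenius projection of the matrix onto the symmetric matrices with spectrum in $[\kappa/2,M^2]$. Let $\beta_0$ be the projection of $\hat\Sigma^{-1}\hat h$ onto $\{\|\beta\|\le M\}$. If $u\ge n^{1/20}$, set $\hat\beta=\beta_0$ and skip the next step.

\item \textbf{Huber correction.} Put $g(z)=\varphi_\tau(y-\langle x,\beta_0\rangle)\hat\Sigma^{-1/2}x$. For $i=1,\dots,d$, make one run for $g_{H_i}$, where $H_i=\{i,\dots,i+k-1\}$ modulo $d$. Use $T=n^{1/6}$ and $K=\lfloor(1-3\gamma)n/(dT)\rfloor$. Each coordinate is estimated $k$ times, and $\hat g$ is the vector of averages. Let $\hat\beta$ be the projection of $\beta_0+\hat\Sigma^{-1/2}\hat g$ onto $\{\|\beta\|\le M\}$ in the norm $\|\hat\Sigma^{1/2}\cdot\|$.

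\item \textbf{Final selection (optional).} Accept an ordinary candidate if $\ell_\tau(y-\langle x,\hat\beta\rangle)\le n^{-4/3}$ and $x$ is at distance at least $\sqrt\kappa/2$ from the span of the covariates already accepted in this step. After $d$ acceptances, drop all other rows and stop.
\end{itemize}
If the runs are unfinished at time $n$, the estimate is $0$.

\begin{algorithm}[t]
\caption{One epoch of the cascade}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} batch size $b$, scale $u$, nominal length $T$.
\STATE Let $Q_\ell=u^{\rho^\ell/2}$, and let $r\ge0$ be the least index with $Q_r\ge n^{1/40}$.
\STATE Let $q_\ell=Q_{\ell-1}^{1-\epsilon}$ for $1\le\ell\le r$, and $q_{r+1}=1$. At the start, $v_1=\dots=v_r=0$.
\REPEAT
\STATE Collect $b$ ordinary candidates and form the input $\xi$. Independently, declare \emph{stop} with probability $b/T$.
\IF{$\xi\ne0$ or \emph{stop}}
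\STATE Let $\ell\in\{1,\dots,r\}$ be least with $\|\xi+v_1+\dots+v_\ell\|\le Q_\ell$. If there is none, or if \emph{stop}, let $\ell=r+1$.
\STATE Set $v_\ell\leftarrow[\xi+v_1+\dots+v_\ell]_{q_\ell}$ and $v_1,\dots,v_{\ell-1}\leftarrow0$.
\ENDIF
\UNTIL{\emph{stop}}
\STATE \textbf{Output:} the change $\Xi$ of $v_{r+1}$ during the epoch.
\end{algorithmic}
\end{algorithm}

We now realize this procedure as a plain subsampler. A \emph{register} with $A$ values owns a subinterval of $[0,\eta)$, cut into $A$ equal cells. It holds a value when the subsample has a marker in the corresponding cell. Writing a value means rejecting candidates until one falls in that cell. Erasing is a deletion and takes no time. Storage is allocated as follows.
\begin{enumerate}
\item Each $v_\ell$, $\ell\le r$, has one register of length $2^{-\ell-1}\eta$. Its values are the points of $q_\ell\mathbb Z^k$ of norm at most $2Q_\ell$. An empty register reads $0$.
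\item The totals $v_{r+1}$ and the epoch counts of all runs are stored modulo $n^3$. They are $O(n^2)$ up to time $n$, so nothing is lost. They fill a bank of $O(1)$ registers with $\lceil n^{1/100}\rceil$ values each, and they determine $\hat\Sigma$, $\beta_0$ and $\hat\beta$. There are two such banks, and the completely filled one is current. The chain begins by writing zeros in one bank.
\item There are \emph{coin cells} numbered $0,1,\dots,2^{k+2}$. These cells and the bank registers share a length $\eta/2$ equally.
\end{enumerate}

Call one iteration of the loop a \emph{round}, and call it \emph{null} if $\xi=0$ and there is no stop. A round has three phases.
\begin{enumerate}
\item Any empty coin cells are filled in increasing order.
\item The batch is collected. When its last row arrives, all random choices of the round are made. They amount to at most $k+2$ bits. If the round is null, the batch is dropped and the round ends. Otherwise all coin markers are dropped except one, whose nonzero number encodes the bits.
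\item The update is now a function of the subsample. The sampler acquires the new marker of $v_\ell$, or fills the idle bank if $\ell=r+1$. When the last required marker arrives, it drops the batch, the coin marker and all superseded markers.
\end{enumerate}
The occupied coin cells identify the phase, so no clock or label is needed. For large $n$ the size never exceeds
\begin{equation}\label{eq:size}
r+b+C_d,
\end{equation}
where $C_d$ depends only on $d$.

\section{Theoretical Assessments of Markov Subsampling}\label{sec:theory}

We work under two assumptions, with known constants $M,\kappa,\sigma>0$ and $0<\delta\le1$.

\begin{assumption}[Bounded covariates]\label{as:x}
We have $\|x\|\le M$, $\|\beta^*\|\le M$ and $\Sigma\succeq\kappa I$. On $[0,1]$, the law of $x^{(1)}$ has a density between $\kappa$ and $1/\kappa$.
\end{assumption}

\begin{assumption}[Moments of the errors]\label{as:e}
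We have $\E[\varepsilon\mid x]=0$ and $\E[|\varepsilon|^{1+\delta}\mid x]\le\sigma^{1+\delta}$.
\end{assumption}

The density condition guarantees a supply of markers. The laws of $x$ and $\varepsilon$ are otherwise unknown. Let $\mathcal P_\delta$ be the class of laws satisfying both assumptions, which we take to be nonempty. Define
\[
\mathcal R_\delta(n,m)=\inf\ \sup_{\mathcal P_\delta}\ \E\|\Sigma^{1/2}(\hat\beta-\beta^*)\|^2,
\]
where the infimum is over Markov subsamplers of size $m$ and their estimators.

\subsection{An Information Inequality}

Two lemmas underlie the lower bound. The first says that a martingale which moves in all directions is seldom near a small prescribed set. It is a discrete relative of Krylov's estimate \cite{krylov}, and plays the role that the width bound of \cite{bgz} plays in the coin problem.

\begin{lemma}\label{lem:occ}
Let $(Y_i,\G_i)_{0\le i\le R}$ be a martingale in $\R^j$ with $Y_0=0$. Let $\mathcal A_0,\dots,\mathcal A_{R-1}$ be $\G_0$-measurable sets of at most $n_0$ points each, and let $\zeta>0$. Call $i<R$ \emph{active} if
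\[
\mathrm{dist}(Y_i,\mathcal A_i)\le\zeta/4\qquad\text{and}\qquad\inf_{\|v\|=1}\E\big[|\langle v,Y_{i+1}-Y_i\rangle|\mid\G_i\big]\ge\zeta .
\]
If the positive integers $n_1,n_2$ satisfy $n_1^jn_2>Rn_0$, then the expected number of active indices is at most $4n_2+4\sqrt j\,n_1\E\|Y_R\|/\zeta$.
\end{lemma}

\begin{proof}
Condition on $\G_0$. Let $\mathcal H_R$ consist of the affine functions $y\mapsto\langle p,y\rangle+\zeta q$ with $p\in\{1,\dots,n_1\}^j$ and $q\in\{1,\dots,n_2\}$. Going backwards in $i$, choose for each $a\in\mathcal A_i$ a function $h_{i,a}\in\mathcal H_{i+1}$ that is largest at $a$. Remove these functions to obtain $\mathcal H_i$. At most $Rn_0$ functions are removed in total, so $\mathcal H_0\ne\emptyset$. Put $V_i=\max_{h\in\mathcal H_i}h$.

Let $h\in\mathcal H_i$ attain $V_i(Y_i)$. Since $V_{i+1}\ge h$, the process $V_i(Y_i)$ is a submartingale. Suppose $i$ is active, take $a\in\mathcal A_i$ within $\zeta/4$ of $Y_i$, and let $h'=h_{i,a}$. Then $h'\ne h$, $h'(a)\ge h(a)$, and
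\[
\E[V_{i+1}(Y_{i+1})\mid\G_i]-V_i(Y_i)\ge\E[(h'-h)_+(Y_{i+1})\mid\G_i].
\]
If $h$ and $h'$ have the same slope, then $h'-h\ge\zeta$. Otherwise their slopes differ by a vector $p$ with $\|p\|\ge1$, and
\[
(h'-h)(Y_{i+1})\ge\langle p,Y_{i+1}-Y_i\rangle-\|p\|\zeta/4 .
\]
The inner product is conditionally centered, so its positive part has conditional mean at least $\|p\|\zeta/2$. In both cases the submartingale gains at least $\zeta/4$. Finally, $V_0(0)\ge0$ and $V_R(Y_R)\le\sqrt j\,n_1\|Y_R\|+\zeta n_2$.
\end{proof}

A retained row may carry infinite mutual information about the past. We therefore measure only the information in the \emph{choice} of rows, given their values. Fix $t$ and put $A_t=(I_t,\omega_t)$. For $s\le t$ and each of the finitely many values $a=(I,\omega)$, define
\[
p_s(a)=\PP(A_t=a\mid\F_s,z_I),\qquad p_s=p_s(A_t).
\]
The conditioning varies with $a$. Almost surely $p_s>0$ and $p_t=1$.

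\begin{lemma}\label{lem:dens}
Let $s\le s'\le t$.

(a) If each $w(a)\ge0$ is measurable with respect to $(\F_s,z_I)$, then $\E[w(A_t)/p_s]\le\sum_a\E w(a)$. Moreover, $\E[p_s/p_{s'}]\le1$.

(b) Let $X$ be a function of $S_t$, let $\Gamma>0$, and let $D=\{I_t\cap(s,s']=\emptyset,\ p_{s'}\le\Gamma p_s\}$. For every measurable set $Q$,
\[
\PP(D,\ X\in Q\mid\F_{s'})\le\Gamma\,\PP(X\in Q\mid\F_s).
\]
\end{lemma}

\begin{proof}
Conditioning on $(\F_s,z_I)$ gives $\E[\mathbf 1\{A_t=a\}w(a)/p_s(a)]\le\E w(a)$. Sum over $a$. For the second claim of (a), apply the first at time $s'$ with $w(a)=p_s(a)$.

For (b), write $X=\phi(a,z_I)$ on $\{A_t=a\}$. Only values $a$ with $I\cap(s,s']=\emptyset$ contribute. Conditioning first on $(\F_{s'},z_I)$ bounds the contribution of such an $a$ by
\[
\Gamma\,\E\big[p_s(a)\mathbf 1\{\phi(a,z_I)\in Q\}\mid\F_{s'}\big].
\]
The integrand involves no variable with index in $(s,s']$, so $\F_{s'}$ may be replaced by $\F_s$. The expression then equals $\Gamma\,\PP(A_t=a,\ X\in Q\mid\F_s)$. Sum over $a$.
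\end{proof}

For the rest of this subsection the i.i.d.\ rows may have any law. Let $\psi_t=\psi(z_t)\in\R^d$ satisfy
\begin{equation}\label{eq:score}
\E\psi_t=0,\qquad\E\psi_t\psi_t^\top=I,\qquad\E\|\psi_t\|^4\le K_4 .
\end{equation}
Put
\[
W=\sum_{t\le n}\psi_t,\qquad J=\E\big\|\E[W\mid S_n]\big\|^2\le dn .
\]
When $\psi$ is the normalized score of a model, $J$ is the trace of the Fisher information of $S_n$; see \cite{barnes}. Extend the data beyond time $n$ and freeze the state there. Define
\[
f_t=\E\big[\E[W\mid S_n]\mid\F_t\big],\qquad B_t=\E[(f_{t+1}-f_t)\psi_{t+1}^\top\mid\F_t].
\]
By the Markov property, $f_t$ is a function of $S_t$. Orthogonality of martingale increments and Bessel's inequality give
\begin{equation}\label{eq:B}
J=\sum_t\E\,\mathrm{tr}B_t,\qquad\sum_t\E\|B_t\|_F^2\le\sum_t\E\|f_{t+1}-f_t\|^2=J .
\end{equation}
We will show that a small subsample forces $B_t$ to be nearly of low rank at most times.

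Take integers $R,L$ with $R^L\le n$, and a multiple $N\in[n,2n]$ of $R^L$. Under $\bar\PP$ and $\bar\E$, the time $t$ is uniform on $\{0,\dots,N-1\}$ and independent of everything else. With $p_s$ defined for this $t$, put
\[
t_\ell=R^\ell\lfloor t/R^\ell\rfloor,\qquad\iota_\ell=\log(p_{t_\ell}/p_{t_{\ell+1}}).
\]
Fix a set $H$ of $j\ge1$ coordinates and a number $0<\epsilon<1/2$, and set $\theta=R^{-\epsilon/(13j)}$. Let $X_t=(f_t)_H$, let $B_{t,H}$ be the corresponding rows of $B_t$, and let
\[
E_t=\{B_{t,H}B_{t,H}^\top\succeq\theta^2I\}.
\]
The next proposition says that on $E_t$, each time scale without a retained row costs about $\frac j2\log R$ units of information.

\begin{proposition}\label{prop:scale}
There are $C,R_0$, depending only on $d,\epsilon,K_4$, such that for $R\ge R_0$ and $0\le\ell<L$,
\[
\bar\PP\Big(E_t,\ \ I_t\cap(t_{\ell+1},t_\ell]=\emptyset,\ \ \iota_\ell\le(\tfrac j2-\epsilon)\log R\Big)\le C\theta .
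\]
\end{proposition}

\begin{proof}
Put $T=R^\ell$, $\Gamma=R^{j/2-\epsilon}$ and $\zeta=\theta^4$. Let $D$ be the intersection of the last two events in the statement.

\emph{Step 1: on $E_t$, the martingale spreads over the next $T$ steps.} Let $\Delta_t=(X_{t+T}-X_t)/\sqrt T$. Call $t$ \emph{flat} if $\E[|\langle v,\Delta_t\rangle|\mid\F_t]<\zeta$ for some unit vector $v$. Put $e_i=\E\|\Delta_{iT}\|^2$. By \eqref{eq:B}, $\sum_ie_i\le dN/T$.

Let $\varsigma$ be the first flat time in the block $[iT,(i+1)T)$, and let $v$ be an $\F_\varsigma$-measurable witness. If the block has no flat time, put $\varsigma=(i+1)T$ and $v=0$. For $t\ge\varsigma$, let $w_t$ be the unit vector along $B_{t,H}^\top v$, or $0$ if that vector vanishes. Put $Z=\sum_{t=\varsigma}^{\varsigma+T-1}\langle w_t,\psi_{t+1}\rangle$. Burkholder's inequality gives $\|Z\|_{L^4}\le C\sqrt T$. By orthogonality, H\"older's inequality and $\|\cdot\|_{L^{4/3}}\le\|\cdot\|_{L^1}^{1/2}\|\cdot\|_{L^2}^{1/2}$,
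\[
\E\sum_{t=\varsigma}^{\varsigma+T-1}\|B_{t,H}^\top v\|=\sqrt T\,\E[\langle v,\Delta_\varsigma\rangle Z]\le CT\zeta^{1/2}(e_i+e_{i+1})^{1/4}.
\]
Every flat time of the block at which $E_t$ holds contributes at least $\theta$ to the sum on the left. Averaging over the blocks and using Jensen's inequality, we get
\begin{equation}\label{eq:s1}
\bar\PP(E_t,\ t\text{ flat})\le C\zeta^{1/2}/\theta=C\theta .
\end{equation}

\emph{Step 2: on $D$, the martingale is confined.} Tile $\R^j$ by cubes of side $\sqrt T/\theta$. Call a cube $Q$ \emph{heavy} for $t$ if $\PP(X_t\in Q\mid\F_{t_{\ell+1}})\ge\theta/\Gamma$. By \eqref{eq:B}, $\bar\E\|X_t-X_{t_\ell}\|^2\le dT$. So, except with probability $d\theta^2$, the point $X_t$ lies in one of the $3^j$ cubes around $X_{t_\ell}$. Apply Lemma~\ref{lem:dens}(b) to those among them that are not heavy. This gives
\begin{equation}\label{eq:s2}
\bar\PP(D,\ X_t\text{ is not in a heavy cube})\le d\theta^2+3^j\theta .
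\end{equation}
There are at most $\Gamma/\theta$ heavy cubes. They can be covered by $n_0\le C\Gamma\theta^{-1-5j}$ balls of radius $\zeta\sqrt T/4$, with $\F_{t_{\ell+1}}$-measurable centers.

\emph{Step 3: spreading and confinement rarely occur together.} Fix a multiple $s<N$ of $RT$ and an offset $0\le h<T$. All the times $t=s+h+iT$, $0\le i<R$, have $t_{\ell+1}=s$. Apply Lemma~\ref{lem:occ} to
\[
Y_i=(X_{s+h+iT}-X_{s+h})/\sqrt T,\qquad\G_i=\F_{s+h+iT},
\]
taking for $\mathcal A_i$ the centers from Step 2, translated and scaled in the same way. Choose $n_1=\lceil\theta^5\sqrt R\rceil$ and $n_2=\lceil\theta R\rceil$. Both numbers being rounded are at least $1$, and for $R\ge R_0$,
\[
\frac{n_1^jn_2}{Rn_0}\ge cR^\epsilon\theta^{10j+2}\ge cR^{\epsilon/13}>1 .
\]
By \eqref{eq:B}, the average of $\E\|Y_R\|^2$ over $s$ is at most $dR$. Hence
\begin{equation}\label{eq:s3}
\bar\PP(t\text{ not flat},\ X_t\text{ in a heavy cube})\le\frac{4n_2}R+\frac{Cn_1}{\zeta\sqrt R}\le C\theta .
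\end{equation}
Adding \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} proves the claim.
\end{proof}

\begin{theorem}\label{th:info}
Suppose \eqref{eq:score} holds. Let $0\le k<d$ be an integer and let $\rho>1+2/(k+1)$. There are $c,C>0$, depending only on $d,\rho,K_4$, such that for all $n,m\ge1$, every Markov subsampler of size $m$ satisfies
\[
\frac Jn\le k+C\exp\big(-c\rho^{-m}\log n\big).
\]
\end{theorem}

\begin{proof}
Put $j=k+1$. Choose $\epsilon$ and $\rho_1$ so that $\chi=(j/2-\epsilon)/(1+\epsilon)$ satisfies $1+1/\chi<\rho_1<\rho$. Set
\[
b_0=(j+5)m^2+\chi,\qquad L=\big\lceil\chi^{-1}b_0(1+1/\chi)^m\big\rceil\le C\rho_1^m,\qquad R=\lfloor n^{1/L}\rfloor .
\]
Since $J\le dn$, we may assume that $y=\rho^{-m}\log n$ exceeds a large constant. Then $R\ge\max\{R_0,3\}$ and $\log(2R)\le(1+\epsilon)\log R$.

\emph{Step 1: the information available.} Give an index $i$ the \emph{level} $\lambda(i)=\ell$ if $t_\ell<i\le t_{\ell-1}$. At most $R^\ell$ indices have level $\ell$. For $1\le\Lambda\le L$, let $G(\Lambda)$ be the sum of $\lambda(i)$ over $i\in I_t$ with $i>t_\Lambda$. Apply Lemma~\ref{lem:dens}(a) with $s=t_\Lambda$ and
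\[
w(I,\omega)=\mathbf 1\{I\cap[1,s]\subseteq I_s\}\prod_{i\in I,\ i>s}(2R)^{-\lambda(i)} .
\]
A dropped row never returns, so $w(A_t)=(2R)^{-G(\Lambda)}$. Also
\[
\sum_aw(a)\le2^{m^2+m}\prod_{\ell\ge1}\big(1+(2R)^{-\ell}\big)^{R^\ell}\le e\,2^{m^2+m}.
\]
By Markov's inequality, except with probability $1/R$,
\begin{equation}\label{eq:budget}
\sum_{\ell<\Lambda}\iota_\ell=-\log p_{t_\Lambda}\le\big((1+\epsilon)G(\Lambda)+m^2+m+2\big)\log R .
\end{equation}
Lemma~\ref{lem:dens}(a) also gives $\iota_\ell\ge-\log R$, except with probability $1/R$.

\emph{Step 2: the information required.} Remove these exceptional events and those of Proposition~\ref{prop:scale}, for all $\ell<L$ and $\Lambda\le L$. Their total probability is at most $CL\theta$. Suppose that $E_t$ holds at a remaining outcome. At most $m$ of the intervals $(t_{\ell+1},t_\ell]$ meet $I_t$, so
\[
\sum_{\ell<\Lambda}\iota_\ell\ge\big((\tfrac j2-\epsilon)(\Lambda-m)-m\big)\log R .
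\]
Comparison with \eqref{eq:budget} gives, with $G(0)=0$,
\begin{equation}\label{eq:G}
G(\Lambda)\ge\chi\Lambda-(j+5)m^2,\qquad0\le\Lambda\le L .
\end{equation}
Let $\lambda_1\le\dots\le\lambda_{m'}$ be the levels of the indices in $I_t\cap(t_L,t]$. Put $\lambda_{m'+1}=L+1$ and $b_i=b_0+\lambda_1+\dots+\lambda_i$. For $0\le i\le m'$, taking $\Lambda=\lambda_{i+1}-1$ in \eqref{eq:G} gives $\lambda_{i+1}\le b_i/\chi$. Thus $b_{i+1}\le(1+1/\chi)b_i$, and
\[
L+1\le\chi^{-1}b_0(1+1/\chi)^m .
\]
This contradicts the choice of $L$. We conclude that $\bar\PP(E_t)\le CL\theta$ for every set $H$ of $j$ coordinates.

\emph{Step 3: from rank to trace.} Let $\mathrm{sv}_j$ denote the $j$-th largest singular value. If $\mathrm{sv}_j(B_t)\ge2^{d/2}\theta$, then $B_tB_t^\top\succeq2^d\theta^2VV^\top$ for a $d\times j$ matrix $V$ with orthonormal columns. By the Cauchy--Binet formula, some $j$ rows of $V$ have determinant at least $2^{-d/2}$ in absolute value. Their singular values are at most $1$, so the smallest is at least $2^{-d/2}$. Hence $E_t$ holds for this set of rows. It follows that $\bar\PP(\mathrm{sv}_j(B_t)\ge2^{d/2}\theta)\le CL\theta$.

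Now use $\mathrm{tr}B_t\le\sqrt k\,\|B_t\|_F+d\,\mathrm{sv}_j(B_t)$, together with \eqref{eq:B} and the Cauchy--Schwarz inequality:
\[
\frac Jn\le\sqrt{kJ/n}+C\theta+C\sqrt{L\theta}.
\]
As $\sqrt{kJ/n}\le(k+J/n)/2$, we obtain $J/n\le k+C\sqrt{L\theta}$. Finally,
\[
\log(1/\theta)\ge cy(\rho/\rho_1)^m\ge\tfrac c2\big(y+(\rho/\rho_1)^m\big)
\]
and $L\le C\rho_1^m$. Therefore $L\theta\le Ce^{-cy/2}$.
\end{proof}

\begin{remark}
The thresholds come from \eqref{eq:G}. A row of age $e^a$ supplies about $a$ units of information. Following $j$ directions of the score up to age $e^A$ requires $jA/2$ units, and only younger rows can supply them. So each new row extends the log-age that can be reached by a factor of at most $1+2/j$.
\end{remark}

\subsection{The Risk of CHMS}

The next proposition shows that the cascade loses a vanishing fraction of the time and adds a vanishing fraction of variance. We analyze each run as if it continued to completion. Overrunning time $n$ is treated as a failure event.

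\begin{proposition}\label{prop:acc}
Let Assumption~\ref{as:x} and \eqref{eq:eps} hold. Suppose that $b\le u$, $u\to\infty$, $u^{-\epsilon}\le\eta\to0$ and $Q_r^2\le T$. Suppose the inputs of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:input}
\E\xi=b\mu,\qquad\E\|\xi\|^2\le Cb,\qquad\PP(\xi\ne0)\le Cb/u,\qquad T\|\mu\|^2\le C .
\end{equation}
Then the outputs of successive epochs are i.i.d., with $\E\Xi=T\mu$ and
\begin{equation}\label{eq:var}
\E\|\Xi-T\mu\|^2\le(T/b)\,\E\|\xi\|^2+T^2\|\mu\|^2+o(T).
\end{equation}
For large $n$, the probability that $K$ epochs take more than $(1+\gamma)KT$ steps is at most $C(Q_r^4/(u^2K))^2$.
\end{proposition}

\begin{proof}
The inputs and stop decisions are i.i.d., and waiting times do not affect the stored values. Every epoch ends with $v_1=\dots=v_r=0$, and rounding to $\mathbb Z^k$ commutes with integer shifts. So the outputs are i.i.d. The number of rounds in an epoch is geometric with mean $T/b$ and is independent of the inputs.

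\emph{Number of writes.} Let $N_\ell$ be the expected number of rounds in an epoch that write at a level above $\ell$. Let $\mathcal V<\infty$ be the expected sum of squared rounding errors in the updates. By \eqref{eq:round} and \eqref{eq:input},
\begin{equation}\label{eq:V}
N_0\le CT/u=CT/Q_0^2,\qquad\mathcal V\le k\sum_{\ell=0}^rQ_\ell^{2-2\epsilon}N_\ell .
\end{equation}
For $1\le\ell\le r$, consider $V=v_1+\dots+v_\ell$. It has norm at most $4Q_r$ for large $u$, and it vanishes at both ends of the epoch. Adding $\xi$ to $V$ raises $\|V\|^2$, in conditional mean, by at most $8Q_rb\|\mu\|+Cb\le C'b$. A write at a level at most $\ell$ then adds a centered rounding error to $V$. A write above level $\ell$ resets $V$ to zero, which lowers $\|V\|^2$ by more than $Q_\ell^2$ unless the round is the last. Optional stopping gives $(N_\ell-1)Q_\ell^2\le CT+\mathcal V$. Since $Q_r^2\le T$,
\[
N_\ell\le(CT+\mathcal V)/Q_\ell^2,\qquad0\le\ell\le r .
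\]
Insert this in \eqref{eq:V} and note that $\sum_{\ell\ge0}Q_\ell^{-\epsilon}\to0$. We obtain
\begin{equation}\label{eq:N}
\mathcal V=o(T),\qquad N_\ell\le CT/Q_\ell^2 .
\end{equation}

\emph{Mean and variance.} The output is the sum of the inputs plus the sum of the rounding errors. The first sum has mean $T\mu$ and total variance at most $(T/b)\E\|\xi\|^2+T^2\|\mu\|^2=O(T)$. The second has mean zero and second moment $\mathcal V$. The Cauchy--Schwarz inequality gives \eqref{eq:var}.

\emph{Duration.} A cell of length $h$ is hit after at most $1/(\kappa h)$ steps on average. For $\ell\le r$ and large $u$, the mean time of a write at level $\ell$ is therefore at most
\[
C2^\ell u^\epsilon(Q_\ell/q_\ell)^k\le Q_{\ell-1}^{3\epsilon+k(\rho-1+\epsilon)}\le Q_{\ell-1}^{2-\epsilon}.
\]
Here we used $C2^\ell\le Q_{\ell-1}^\epsilon$, $u=Q_0^2$ and \eqref{eq:eps}. Since $\epsilon<1/2$, filling a bank takes mean time at most $Cn^{1/100}u^\epsilon\le CQ_r^{2/5+2\epsilon}\le Q_r^{2-\epsilon}$. Filling the coin cells takes mean time at most $Cu^\epsilon\le Q_0^{2-\epsilon}$, once per non-null round. By \eqref{eq:N}, all these waits have total mean at most $CT\sum_\ell Q_\ell^{-\epsilon}=o(T)$. Collecting batches takes mean time at most $T/(1-\eta/\kappa)$. So, given the past, an epoch lasts at most $(1+o(1))T$ steps on average.

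Given all batches and random choices, the individual waits are geometric variables. The numbers of rounds and of non-null rounds are geometric, with means $T/b$ and $N_0$. By Minkowski's inequality, the duration of an epoch has $L^4$ norm at most $C(T+N_0Q_r^2)\le CTQ_r^2/u$. Burkholder's and Markov's inequalities, applied to the conditionally centered durations, give the last claim.
\end{proof}

\begin{proposition}\label{prop:risk}
Under Assumptions~\ref{as:x} and~\ref{as:e}, the estimate $\hat\beta$ of CHMS has the following properties as $n\to\infty$.

(a) Let $\delta=1$, and make the correction in batch mode with $u=\lceil\sqrt{\log\log n}\rceil$. Then
\[
n\,\E\|\Sigma^{1/2}(\hat\beta-\beta^*)\|^2\le\frac{\sigma^2d^2}{k(1-3\gamma)}+o(1).
\]

(b) Let $k=1$, and use thinned mode with $u=\max\{\tau^{1-\delta},n^a\}$ for a fixed $0<a<1$. Then the risk is at most $Cu/n$ for large $n$.

(c) In either case, suppose also that the conditional law of $\varepsilon$ has a density at least $\kappa$ on $[-\kappa,\kappa]$. With probability $1-o(1)$, the final selection ends by time $n$, and the unweighted Huber estimator on its $d$ rows is within $Cn^{-2/3}$ of $\hat\beta$.
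\end{proposition}

\begin{proof}
Let $\Sigma'=\E'xx^\top=\Sigma+O(\eta)$. Being ordinary depends only on $x$, so $\E'xy=\Sigma'\beta^*$. If $\E'|\phi|^{1+\delta}\le C$ for a statistic $\phi$, then
\begin{equation}\label{eq:trunc}
\E'\varphi_\tau(\phi)^2\le C\tau^{1-\delta}\le Cu,\qquad\E'|\phi-\varphi_\tau(\phi)|\le C\tau^{-\delta}\le C\sqrt{u/n}.
\end{equation}
By \eqref{eq:round} and \eqref{eq:trunc}, every thinned run satisfies the first three conditions of \eqref{eq:input}. For its statistic $g$ and its scale $u$, the mean is $\mu=\E'g/\sqrt u$.

\emph{Pilot.} Here $r=0$ and $T=Q_0^2=u_0$, so Proposition~\ref{prop:acc} applies. Each run estimates its entry of $\Sigma'$ or $\E'xy$ with mean squared error at most $Cu_0/n$. It overruns with probability at most $C(u_0/n)^2$. Let $e$ be the largest error of the medians. Then
\[
\E e^2\le Cu_0/n,\qquad\|\hat\Sigma-\Sigma'\|+\|\beta_0-\beta^*\|\le Ce .
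\]
The loss is always bounded, so this proves (b) when $u\ge n^{1/20}$. Otherwise $u_0=n^{1/20}$. A median is inaccurate only if two of its three independent runs are. Chebyshev's inequality then gives
\[
\PP(e>n^{-1/10})\le Cn^{-3/2},\qquad\E\big[e^4\mathbf 1\{e\le n^{-1/10}\}\big]\le Cn^{-23/20}.
\]

\emph{Correction.} Condition on a pilot with $e\le n^{-1/10}$. By \eqref{eq:trunc},
\[
\E'g=\hat\Sigma^{-1/2}\Sigma'(\beta^*-\beta_0)+O(\tau^{-\delta})=O(n^{-1/10}).
\]
Thus $T\|\mu\|^2\to0$ in each run. Since $\rho<3$, we also have $Q_r^2\le n^{3/20}\le T$. In batch mode, $\E\|\xi\|^2\le b\,\E'\|g_{H_i}\|^2+b^2\|\mu\|^2$, and
\[
\E'\|g\|^2\le(\sigma^2+o(1))\,\mathrm{tr}(\hat\Sigma^{-1}\Sigma')=\sigma^2d+o(1).
\]
So Proposition~\ref{prop:acc} applies in both modes. A run overruns with probability at most $C(n^{3/10}/n^{5/6})^2=o(1/n)$. If no run overruns, all runs end by time $(1+\gamma)(1-2\gamma)n\le(1-\gamma)n$.

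The vector $\hat g$ is unbiased for $\E'g$. In thinned mode, its total variance is at most $Cu/n$. In batch mode, \eqref{eq:var} and the independence of the runs bound it by
\[
\frac1{k^2}\sum_{i=1}^d\frac{\E'\|g_{H_i}\|^2+o(1)}{KT}\le\frac{\sigma^2d^2+o(1)}{k(1-3\gamma)n}.
\]
Before projection, the error satisfies
\[
\hat\Sigma^{1/2}(\beta_0+\hat\Sigma^{-1/2}\hat g-\beta^*)=(\hat g-\E'g)+\hat\Sigma^{-1/2}(\hat\Sigma-\Sigma')(\beta_0-\beta^*)+O(\tau^{-\delta}).
\]
The middle term is $O(e^2)$ and contributes $o(1/n)$ to the risk. The last term is $O(1/n)$ in case (a) and $O(\sqrt{u/n})$ in case (b). Projection does not increase this error, and $\|\Sigma^{1/2}\hat\Sigma^{-1/2}\|\to1$. This proves (a) and (b).

\emph{Final selection.} With probability $1-o(1)$, at least $\gamma n$ steps remain and $M\|\hat\beta-\beta^*\|\le\kappa/2$. For every unit vector $v$ we have $\E'\langle v,x\rangle^2\ge\kappa/2$. So an ordinary row has $|\langle v,x\rangle|\ge\sqrt\kappa/2$ with probability at least $\kappa/(4M^2)$. Take $v$ orthogonal to the covariates already accepted. Each candidate is then accepted with probability at least $cn^{-2/3}$, and the selection ends in time with probability $1-o(1)$.

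The selected design matrix has bounded entries, and its determinant is at least $(\sqrt\kappa/2)^d$ in absolute value. Its inverse is therefore bounded. The Huber estimator interpolates the $d$ rows, whose residuals at $\hat\beta$ are $O(n^{-2/3})$. This proves (c).
\end{proof}

\subsection{Minimax Risk and Phase Transitions}

Recall $\alpha_k$ from \eqref{eq:alpha}, and set $\alpha_0=0$ and $\alpha_{d+1}=\infty$.

\begin{theorem}\label{th:stair}
Let $m/\log\log n\to\alpha$, where $\alpha_k<\alpha<\alpha_{k+1}$ for some $k\in\{0,\dots,d\}$. Then
\[
\lim_{n\to\infty}n\,\mathcal R_1(n,m)=\frac{\sigma^2d^2}k,
\]
the limit being infinite for $k=0$. The same limit holds over plain subsamplers.
\end{theorem}

\begin{proof}
For the lower bound we use the van Trees argument \cite{gill}. Fix a design satisfying Assumption~\ref{as:x}, and let $\varepsilon\sim N(0,\sigma^2)$ be independent of $x$. This noise satisfies Assumption~\ref{as:e} for every $\delta\le1$. The score for $\vartheta=\Sigma^{1/2}\beta^*/\sigma$ is $\psi=\Sigma^{-1/2}x\varepsilon/\sigma$. It satisfies \eqref{eq:score} with $K_4=3M^4/\kappa^2$.

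Give $\vartheta$ a smooth prior $\pi$ with finite Fisher information, supported in a small ball around $0$. We may assume that the estimator $\hat\vartheta(S_n)$ takes values in this ball. Integration by parts gives
\[
d=\E\langle\hat\vartheta-\vartheta,\ W+\nabla\log\pi(\vartheta)\rangle=\E\langle\hat\vartheta-\vartheta,\ \E_\vartheta[W\mid S_n]+\nabla\log\pi(\vartheta)\rangle .
\]
The last two vectors are uncorrelated, because $\E_\vartheta W=0$. By the Cauchy--Schwarz inequality and Theorem~\ref{th:info},
\begin{equation}\label{eq:vt}
\mathcal R_\delta(n,m)\ge\frac{\sigma^2d^2}{kn+Cn\exp(-c\rho^{-m}\log n)+C}
\end{equation}
for $k<d$ and $\rho>1+2/(k+1)$. Since $\alpha<\alpha_{k+1}$, we can choose such a $\rho$ with $\alpha\log\rho<1$. Then $\rho^{-m}\log n\to\infty$, which gives the lower bound. For $k=d$, use $J\le dn$ in place of Theorem~\ref{th:info}.

For the upper bound, let $k\ge1$. Since $\alpha>\alpha_k$, we can choose $\rho<1+2/k$ with $\alpha\log\rho>1$. In Proposition~\ref{prop:risk}(a), $r\le\log\log n/\log\rho+1$ and $b=o(\log\log n)$. By \eqref{eq:size}, the size is at most $m$ for large $n$. Let $n\to\infty$ and then $\gamma\to0$.
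\end{proof}

\begin{remark}
The bound $J\le dn$ also holds for the full data, so $\sigma^2d$ is the full-data minimax constant. A Markov subsample attains it above $\alpha_d\log\log n$ and misses it below. For $d=1$ the threshold is $\log_3\log n$, and for $d=2$ it is $\log_2\log n$. In general $\alpha_d=(d+1)/2+O(1/d)$. Between consecutive thresholds, extra rows do not change the leading term of the risk. Proposition~\ref{prop:risk}(c) shows that, for noise with a density bounded below near zero, the estimate can be delivered as an ordinary Huber fit to the final subsample.
\end{remark}

\begin{theorem}\label{th:fixed}
For every $0<\nu<1$ there is $m_0$, depending only on $\nu,d,M,\kappa$, with the following property. For all fixed $m\ge m_0$ and $0<\delta\le1$, and all sufficiently large $n$,
\[
c\Big(n^{-\frac{2\delta}{1+\delta}}+n^{-1+(3+\nu)^{-m}}\Big)\le\mathcal R_\delta(n,m)\le C\Big(n^{-\frac{2\delta}{1+\delta}}+n^{-1+(3-\nu)^{-m}}\Big).
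\]
The upper bound is attained by a plain subsampler.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:risk}(b) with $\rho=3-\nu/2$ and $a=(3-\nu)^{-m}$. Then $r\le m\log(3-\nu)/\log\rho+1$, so \eqref{eq:size} is at most $m$ when $m\ge m_0$. Since $\tau^{1-\delta}/n=n^{-2\delta/(1+\delta)}$, the upper bound follows.

For the second term of the lower bound, use \eqref{eq:vt} with $k=0$ and $\rho=3+\nu/2$. When $m\ge m_0$, we have $c\rho^{-m}\ge(3+\nu)^{-m}$.

The first term is the known full-data bound \cite{devroye,sun}, and we check it for our class. Fix a design and compare the model $y=0$ with the model $y=n\Delta Bx^{(1)}$. Here $B$ is an independent Bernoulli variable with mean $1/n$, and $\Delta=cn^{-\delta/(1+\delta)}$. Both models lie in $\mathcal P_\delta$ for small $c$, because $\E|nB-1|^{1+\delta}\le n^\delta+1$. Their coefficient vectors are at distance $\Delta$. Their data sets can be coupled to agree with probability $(1-1/n)^n\ge1/4$. Hence every estimator has risk at least $c\Delta^2$ in one of them.
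\end{proof}

\begin{remark}
Let $m^*(\delta)$ be the least constant size that attains the full-data rate $n^{-2\delta/(1+\delta)}$. Comparing the exponents in Theorem~\ref{th:fixed} shows that $m^*(\delta)$ is finite exactly when $\delta<1$, and that
\[
m^*(\delta)=(1+o(1))\log_3\frac1{1-\delta}\qquad\text{as }\delta\uparrow1 .
\]
Thus the transition of the Huber rate at $\delta=1$ \cite{sun,gong} is also a transition between bounded and unbounded subsample size.
\end{remark}

\section{Discussion and Future Research}\label{sec:con}

We have determined the size at which one pass of Markov subsampling matches the full data, and the risk at smaller sizes. The lower bounds cover every acceptance and deletion rule in Definition~\ref{def:ms}, including single-pass HMS. They describe the best rule in this class, and we do not claim that HMS attains them.

The minimax results are asymptotic, for fixed $d$ and expected loss. CHMS was built to show that the lower bounds are sharp. It uses fine digits of one covariate, and its constant $C_d$ exceeds $\log\log n$ at any realistic $n$, so we do not propose it as a practical method. We have not determined the risk at the critical values $\alpha=\alpha_k$, the thresholds when $d$ grows with $n$, or the size needed for sub-Gaussian deviation bounds. Sampling with replacement also lies outside our lower bound, since a dropped row can then return.

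\end{document}
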